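\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sort}{\operatorname{sort}}

\title{A short proof of the power law for unbalanced allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place $m$ balls into $n$ bins, sending each ball to the fullest of $d$ randomly chosen bins. Redlich showed that for $m>n^{4d+13}$ the $i^{th}$ smallest load has expectation $((i/n)^d-((i-1)/n)^d)m+O(m/n^{d+1})$, and that with probability $1-O(n^{-d})$ all loads are within $O(m/n^{d+1})$ of their expectations. We prove this for all $m\ge n^{3d+2}$ by one second-moment computation, using the fact that sorting a vector cannot move it away from a sorted target. A separate variant of the argument shows that, for fixed $d$ and $m\geq n$, the threshold for these estimates has order $n^{2d+1}\log n$.
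\end{abstract}

\section{Introduction}

In a multiple-choice allocation algorithm, balls arrive in sequence and each one inspects $d$ random bins. Sending the ball to the emptiest of them keeps the loads nearly equal \cite{azar}, even when there are far more balls than bins \cite{heavy}.

The algorithm UNFAIR sends the ball to the fullest of them. It was introduced by Redlich \cite{unbalanced}, who later proved that for $m>n^{4d+13}$ its loads follow a power law in their rank \cite{power}. That proof, the only one we know of, shows that the order of the bins freezes. It runs $\binom n2$ initialization phases, uses a random walk to open a gap between each pair of bins, and applies a gambler's ruin theorem from \cite{unbalanced} to keep the gaps open. It then conditions on these events and compares the loads with binomial variables. Stabilization of the order also underlies the limit theorems of Analytis, Gelastopoulos and Stojic \cite{ranking} for ranking-based processes of fixed dimension.

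The main result of this note is a proof of Redlich's theorem that needs none of these steps. We compare the sorted list of loads with its predicted value. Both lists are nondecreasing, so a change in the order of the bins can only bring them closer. Their expected squared distance therefore grows by at most one per ball, and Chebyshev's inequality gives the theorem. The proof is self-contained and works for $m\ge n^{3d+2}$. Redlich \cite{power} asked for an improved threshold; as a supplement, we find its order for fixed $d$.

The ingredients have earlier sources. Labeling bins by rank is standard, and is used for UNFAIR in \cite{unbalanced,power}. Potential functions of the sorted loads, including exponential ones like that in Section~\ref{sec:threshold}, were used for balanced allocations by Peres, Talwar and Wieder \cite{ptw}; see also \cite[Appendix A]{tw}. Our Lemma~\ref{sorting} is the classical rearrangement inequality \cite{hlp}. The closest argument we know is due to Jourdain and Reygner \cite[Proposition 3.2]{jr}. They bound the mean squared distance between a reordered system of rank-based diffusions and its noiseless limit, discarding the reordering term by convexity. Our Lemma~\ref{moment} is a discrete counterpart of that estimate. The contribution here is the observation that such an estimate yields the whole theorem for UNFAIR.

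\section{Definitions}

Throughout, $m$, $n$ and $d$ are positive integers.

\begin{definition}
The process $\mathrm{UNFAIR}(m,n,d)$ starts with $n$ empty bins and adds $m$ balls in turn. Each ball draws $d$ \emph{options}, independently and uniformly from the $n$ bins, and joins an option of maximum load. Ties are broken uniformly at random.
\end{definition}

Let $x(t)=(x_1(t),\dots,x_n(t))$ list the loads after $t$ balls in nondecreasing order. Thus $x_i(t)$ is the quantity written $b_{i(t)}(t)$ in \cite{power}. Put
\[
p_i=\left(\frac in\right)^d-\left(\frac{i-1}{n}\right)^d,\qquad p=(p_1,\dots,p_n),\qquad D(t)=x(t)-tp.
\]
Since $u\mapsto u^d$ is convex on $[0,1]$, we have $p_1\le\dots\le p_n$. We write $\sort(y)$ for the nondecreasing rearrangement of $y\in\mathbb R^n$, $e_i$ for the $i^{th}$ unit vector, and $\|\cdot\|$ for the Euclidean norm.

Just before ball $t+1$ arrives, rank the bins $1,\dots,n$ from lightest to heaviest, with equal loads in any fixed order. Given the past, the ranks of the $d$ options are independent and uniform. The largest of these ranks, $I=I_{t+1}$, is thus at most $i$ with probability $(i/n)^d$. The ball joins a bin of load $x_I(t)$, and the new sorted list does not depend on which such bin it joins. Hence
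\begin{equation}\label{step}
x(t+1)=\sort\bigl(x(t)+e_I\bigr),\qquad\text{where $\Pr(I=i)=p_i$ and $I$ is independent of the past.}
\end{equation}

\section{Results}

The following statement contains Theorem 1 of \cite{power}. It allows a wider range of $m$, and all the implied constants are equal to $1$.

\begin{theorem}\label{main}
Under $\mathrm{UNFAIR}(m,n,d)$ with $m\ge n^{3d+2}$, and in particular with $m>n^{4d+13}$,
\[
\bigl|\E x_i(m)-mp_i\bigr|\le m/n^{d+1}\qquad\text{for every } i.
\]
Moreover, with probability at least $1-n^{-d}$, all $n$ loads $x_i(m)$ are within $m/n^{d+1}$ of their expectations.
\end{theorem}

For fixed $d$ and $i=cn$, the binomial theorem gives $p_i=dc^{d-1}/n+O(n^{-2})$. So the power law follows, as it does in \cite{power}.

\begin{corollary}
Fix $d$ and $c\in(0,1]$. If $i=cn$ is an integer and $m\ge n^{3d+2}$, then $\E x_i(m)=dc^{d-1}(m/n)+O(m/n^2)$, and $x_i(m)$ is within $m/n^{d+1}$ of its expectation with probability at least $1-n^{-d}$.
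\end{corollary}

The next theorem locates the threshold. It plays no part in the proof of Theorem~\ref{main}.

\begin{theorem}\label{threshold}
Fix $d$, and write $a=m/n^{d+1}$.
\begin{enumerate}
\item[(a)] If $m\ge 4d(d+1)\,n^{2d+1}\ln n$, then $|\E x_i(m)-mp_i|\le a$ for every $i$, and with probability at least $1-2n^{-d}$ all loads are within $2a$ of their expectations.
\item[(b)] If $n\to\infty$ and $n\le m=o(n^{2d+1}\ln n)$, then $\Pr(x_n(m)>mp_n+Ca)\ge n^{-o(1)}$ for every constant $C>0$. In this range, therefore, the two conclusions of Theorem~\ref{main} cannot both hold, even with errors $O(a)$ and failure probability $O(n^{-d})$.
\end{enumerate}
\end{theorem}

\subsection{Proof sketch}

If the sorting in \eqref{step} were omitted, $D(t)$ would be a random walk with mean-zero steps $e_I-p$, and its expected squared length would be at most $t$. Because $tp$ is already sorted, the sorting never increases this length. So the same bound holds for UNFAIR, and it controls the bias and the variance of every load at once.

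\subsection{Sorting Lemmas}

\begin{lemma}\label{sorting}
If $y,z\in\mathbb R^n$ and $z_1\le\dots\le z_n$, then $\|\sort(y)-z\|\le\|y-z\|$.
\end{lemma}

\begin{proof}
If $i<j$ and $y_i>y_j$, exchanging $y_i$ and $y_j$ lowers $\|y-z\|^2$ by $2(y_i-y_j)(z_j-z_i)\ge0$. Finitely many such exchanges sort $y$.
\end{proof}

\begin{lemma}\label{moment}
For every $t\ge0$, we have $\E\|D(t)\|^2\le t$.
\end{lemma}

\begin{proof}
By \eqref{step} and Lemma~\ref{sorting} with $z=(t+1)p$,
\[
\|D(t+1)\|^2\le\|D(t)+e_I-p\|^2=\|D(t)\|^2+2\langle D(t),e_I-p\rangle+\|e_I-p\|^2 .
\]
The vector $e_I$ has mean $p$ and is independent of $D(t)$. So the middle term has mean $0$, and the last term has mean $1-\|p\|^2\le1$. Since $D(0)=0$, the lemma follows by induction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
By Lemma~\ref{moment},
\[
\sum_{i=1}^n\bigl(\E x_i(m)-mp_i\bigr)^2+\sum_{i=1}^n\Var x_i(m)=\E\|D(m)\|^2\le m .
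\]
The first sum gives $|\E x_i(m)-mp_i|\le\sqrt m\le m/n^{d+1}$, because $m\ge n^{2d+2}$. The second sum, with Chebyshev's inequality and a union bound, gives
\[
\Pr\Bigl(\max_i|x_i(m)-\E x_i(m)|>\frac{m}{n^{d+1}}\Bigr)\le\frac{n^{2d+2}}{m^2}\sum_{i=1}^n\Var x_i(m)\le\frac{n^{2d+2}}{m}\le n^{-d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{threshold}}\label{sec:threshold}

For part (a) we replace squares by exponentials. For part (b) we use Slud's inequality \cite{slud}: if $0<q\le1/4$ and $k$ is an integer with $mq\le k\le m$, then
\[
\Pr\bigl(\mathrm{Bin}(m,q)\ge k\bigr)\ge\Pr\Bigl(Z\ge\frac{k-mq}{\sqrt{mq(1-q)}}\Bigr),
\]
where $Z$ is a standard normal variable. Both parts use the bound $p_i\le d/n$, which follows from the mean value theorem.

\begin{proof}[Proof of (a)]
Let $|\lambda|\le1$. The exchange in the proof of Lemma~\ref{sorting} lowers $\sum_k e^{\lambda(y_k-z_k)}$ by
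\[
(e^{\lambda y_i}-e^{\lambda y_j})(e^{-\lambda z_i}-e^{-\lambda z_j})\ge0,
\]
so sorting $y$ does not increase this sum. By \eqref{step},
\[
\sum_i e^{\lambda D_i(t+1)}\le\sum_i e^{\lambda D_i(t)}\,e^{\lambda(\mathbf 1\{I=i\}-p_i)} .
\]
The last factor is independent of $D(t)$. Its mean is
\[
e^{-\lambda p_i}\bigl(1+p_i(e^\lambda-1)\bigr)\le e^{p_i(e^\lambda-1-\lambda)}\le e^{\lambda^2d/n}.
\]
By induction, $\E\sum_i e^{\lambda D_i(m)}\le ne^{\lambda^2dm/n}$.

Take $\lambda=\pm\theta$ with $\theta=1/(2dn^d)$. Then $\theta^2dm/n=\theta a/2$, and the hypothesis on $m$ says that $\theta a/2\ge(d+1)\ln n$. Hence, for either sign,
\[
\E\sum_i e^{\pm\theta D_i(m)}\le ne^{\theta a/2}\le n^{-d}e^{\theta a}.
\]
Jensen's inequality now gives $|\E D_i(m)|\le a$ for every $i$. Markov's inequality gives $\max_i|D_i(m)|\le a$ with probability at least $1-2n^{-d}$. On that event, every load is within $2a$ of its expectation.
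\end{proof}

\begin{proof}[Proof of (b)]
The maximum load never falls, and it rises by one whenever $I=n$. So $x_n(m)$ is at least the number of steps with $I=n$, which has distribution $\mathrm{Bin}(m,p_n)$.

Let $k$ be the least integer greater than $mp_n+Ca$. For large $n$ we have $1/n\le p_n\le1/4$ and $k\le m$. Slud's inequality gives $\Pr(x_n(m)\ge k)\ge\Pr(Z\ge s)$, where
\[
0<s=\frac{k-mp_n}{\sqrt{mp_n(1-p_n)}}\le(Ca+1)\sqrt{\frac{2n}{m}}\le C\sqrt{\frac{2m}{n^{2d+1}}}+\sqrt2=o\bigl(\sqrt{\ln n}\bigr).
\]
Integrating the normal density over $[s,s+1]$ shows that $\Pr(Z\ge s)\ge e^{-(s+1)^2/2}/\sqrt{2\pi}=n^{-o(1)}$.

Finally, suppose both conclusions of Theorem~\ref{main} held with errors $O(a)$ and failure probability $O(n^{-d})$. Then $\Pr(x_n(m)>mp_n+Ca)=O(n^{-d})$ for some constant $C$, which contradicts this lower bound.
\end{proof}

\section{Conclusions and Future Work}

The power law for UNFAIR can be proved without knowing whether or when the order of the bins settles. Lemma~\ref{moment} uses only the recursion \eqref{step} and the monotonicity of $p$. It therefore applies to any rule that picks ranks independently from a fixed distribution in which heavier ranks are at least as likely as lighter ones.

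The threshold in Theorem~\ref{threshold} concerns one additive error shared by all bins, and it is forced by the fluctuations of the heaviest bin. It would be interesting to find, for each rank $i$, how many balls are needed before $x_i(m)=(1+o(1))mp_i$ with high probability. Lemma~\ref{moment} shows that $mp_i^2\to\infty$ suffices, but we do not claim that this condition is necessary.

\begin{thebibliography}{99}

\bibitem{ranking}
P.~P. Analytis, A.~Gelastopoulos and H.~Stojic.
Ranking-based rich-get-richer processes.
arXiv:1910.01066.

\bibitem{azar}
Y.~Azar, A.~Z. Broder, A.~R. Karlin and E.~Upfal.
Balanced allocations.
\emph{SIAM J. Comput.}, 29(1):180--200, 1999.

\bibitem{heavy}
P.~Berenbrink, A.~Czumaj, A.~Steger and B.~V\"ocking.
Balanced allocations: the heavily loaded case.
\emph{SIAM J. Comput.}, 35(6):1350--1385, 2006.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood and G.~P\'olya.
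\emph{Inequalities}, Chapter X.
Cambridge University Press, second edition, 1952.

\bibitem{jr}
B.~Jourdain and J.~Reygner.
The small noise limit of order-based diffusion processes.
arXiv:1307.0490.

\bibitem{ptw}
Y.~Peres, K.~Talwar and U.~Wieder.
The $(1+\beta)$-choice process and weighted balls-into-bins.
In \emph{Proceedings of SODA 2010}, pages 1613--1619.

\bibitem{unbalanced}
A.~Redlich.
Unbalanced allocations.
arXiv:1401.0223. (The process is called GREEDY in this version.)

\bibitem{power}
A.~Redlich.
Power laws and power-of-two-choices.
arXiv:2603.20060, 2026.

\bibitem{slud}
E.~V. Slud.
Distribution inequalities for the binomial law.
\emph{Ann. Probab.}, 5(3):404--412, 1977.

\bibitem{tw}
K.~Talwar and U.~Wieder.
Balanced allocations: a simple proof for the heavily loaded case.
arXiv:1310.5367.

\end{thebibliography}

\end{document}
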